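\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\stc}{\textrm{st-CONN}}
\newcommand{\conn}{\textrm{CONN}}
\newcommand{\cen}{\trianglelefteq}

\begin{document}

\title{Clusters of Solutions of Finite-Domain CSP:\\ Diameter and Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Clusters of solutions of a constraint satisfaction problem are usually
defined by changing one variable at a time. For this definition the
complexity of connectivity has been classified over the Boolean domain
\cite{gkmp,schwerdtfeger}. Istrate \cite{istrate} argued that the
definition is too restrictive for general constraints, and allowed a
step to change several variables.

We show that this modification makes a classification possible over
\emph{every} finite domain. Let a step change at most $d$ of the $n$
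variables, and fix a finite set of constraints.
\begin{enumerate}
\item If the constraints have an idempotent cyclic polymorphism (the
Bulatov--Zhuk condition for tractability with constants), then every
cluster has diameter $O(n^3)$, for every $d\geq1$. For constant $d$,
including $d=1$, one can decide in polynomial time whether two
solutions lie in the same cluster.
\item For arbitrary constraints and every sufficiently large constant
$d$, this problem is either in P or PSPACE-complete. The largest
diameter is $O(n^3)$ in the first case and exponential in the second.
\item If the constraints include all constants, then for every
sufficiently large constant $d$, deciding whether the solutions form a
single cluster is in P, coNP-complete or PSPACE-complete.
\end{enumerate}
Explicit algebraic conditions separate the cases. How large $d$ must
be for the hardness results depends on the constraints.
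\end{abstract}

\section{Introduction}

Much of the interest in the geometry of solution spaces comes from
random constraint satisfaction. For large $k$, the satisfying
assignments of random $k$-SAT split into distant clusters before the
formula becomes unsatisfiable \cite{mmz,art}. At lower densities,
almost all of them are joined by short paths \cite{wyyz}. Gopalan,
Kolaitis, Maneva and Papadimitriou \cite{gkmp} asked how the type of
the constraints governs this geometry in the worst case. They treated
Boolean variables, and called two solutions adjacent if they differ in
one variable. They found that either clusters have linear diameter and
reachability is easy, or the diameter can be exponential and
reachability is PSPACE-complete. Makino, Tamaki and Yamamoto
\cite{mty} and Schwerdtfeger \cite{schwerdtfeger} completed the
Boolean picture for the problem of recognizing a single cluster.

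Istrate \cite{istrate}, looking for the structural reasons for
clustering, objected to this notion of adjacency. In 1-in-$k$ SAT no
constrained variable can ever be flipped alone, so the problem lands
on the easy side for a trivial reason. He let a step change a
sublinear number of variables, and used such steps to study random
2-SAT. Steps of more than one variable are also needed to describe the
clusters of random linear equations \cite{am}. We adopt this point of
view and leave the size of a step as a parameter.

\begin{definition}
A \emph{template} $\Gamma$ is a finite set of relations on a finite
domain $A$. An \emph{instance} $\Phi$ is a conjunction of constraints,
each applying a relation of $\Gamma$ to a tuple of variables
(repetitions are allowed). Its set of solutions is
$\Sol(\Phi)\subseteq A^n$, where $n$ is the number of variables. The
graph $G_d(\Phi)$ joins two solutions if they differ in at most $d$
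variables. Its connected components are the \emph{$d$-clusters} of
$\Phi$.
\end{definition}

\begin{definition}
Let $d=d(n)\geq1$ be computable in polynomial time.
$\stc_d(\Gamma)$ is the problem of deciding, given $\Phi$ and two of
its solutions, whether they lie in the same $d$-cluster.
$\conn_d(\Gamma)$ is the problem of deciding whether $\Phi$ has at
most one $d$-cluster.
\end{definition}

Over larger domains the complexity of satisfiability was classified by
Bulatov \cite{bulatov} and Zhuk \cite{zhuk}. For connectivity we know
only of results for $d=1$ and particular families of templates.
Reachability is easy for 3-colourings \cite{chj} and PSPACE-complete
for 4-colourings \cite{bc}. It is easy for homomorphisms to graphs
without 4-cycles \cite{wrochna}, and for templates preserved by
certain partial operations \cite{kimura}. The closest general result
is topological: under the Bulatov--Zhuk condition, the components of
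the solution complex are contractible (see Meyer and Opr\v{s}al
\cite{mo}). Contractibility does not bound the length of paths, since
an exponentially long path is itself contractible.

Our main result, Theorem~\ref{thm:diameter}, supplies such a bound.
For every template that satisfies the Bulatov--Zhuk condition with
constants, all clusters have diameter $O(n^3)$, whatever the step
size. Two classifications follow. Theorem~\ref{thm:st} is a dichotomy
for $\stc_d$ that covers all templates, and Theorem~\ref{thm:conn} is
a trichotomy for $\conn_d$ that covers all templates with constants.
The upper bounds hold already for $d=1$. The lower bounds require $d$
to be at least a constant depending on the template, so we do not
obtain a full classification for $d=1$. All results concern arbitrary
instances; we do not locate thresholds in random models.

\section{Preliminaries}

Write $q=|A|$. Diameters and lengths of paths refer to the graph
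metric of a cluster. A \emph{polymorphism} of $\Gamma$ is an operation
on $A$ that, applied coordinatewise, preserves every relation of
$\Gamma$. It then preserves $\Sol(\Phi)$ for every instance $\Phi$. An
operation $c$ is \emph{idempotent} if $c(x,\ldots,x)=x$. It is
\emph{cyclic} if it has arity $p\geq2$ and
$c(x_1,\ldots,x_p)=c(x_2,\ldots,x_p,x_1)$. Let $\Gamma^c$ be $\Gamma$
together with the \emph{constants}, that is, the unary relations
$\{a\}$ for $a\in A$. A relation is \emph{pp-definable} in $\Gamma^c$
if it is defined by an existentially quantified conjunction of
constraints of $\Gamma^c$ and equalities.

\begin{definition}\label{def:taylor}
$\Gamma$ is \emph{Taylor} if it has an idempotent cyclic polymorphism.
$\Gamma$ \emph{simulates} a family of Boolean relations if there are
$B\subseteq A$ and a surjection $h:B\to\{0,1\}$ such that, for every
relation $\rho$ of the family, the coordinatewise preimage
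$h^{-1}(\rho)$ is pp-definable in $\Gamma^c$.
\end{definition}

We use the basic language of universal algebra. Subalgebras are
nonempty, $S\leq R$ means that $S$ is a subalgebra of $R$, and $\Sg$
denotes the generated subalgebra. In an idempotent algebra, singletons
and congruence classes are subalgebras. We write $\pi_I$ for the
projection onto a set $I$ of coordinates, and $[j]=\{1,\ldots,j\}$. A
relation $Q\subseteq X\times Y$ is \emph{subdirect} if it projects
onto both factors. It is \emph{linked} if it is subdirect and
connected as a bipartite graph. An idempotent algebra is \emph{affine}
if it carries an abelian group structure in which every term operation
has the form $\sum_j r_j(y_j)$, with group endomorphisms $r_j$.

We rely on the following published results.

\begin{proposition}\label{prop:known}
\begin{itemize}
\item[(i)] {\rm\cite{bk}} An idempotent algebra with $q$ elements that
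has a cyclic term operation has one of every prime arity greater than
$q$.
\item[(ii)] {\rm\cite{bulatov,zhuk}} If $\Gamma$ is Taylor, then
satisfiability of instances of $\Gamma^c$ can be decided, and a
solution found, in polynomial time.
\item[(iii)] {\rm\cite{bjk,bk}} If $\Gamma$ is not Taylor, then it
simulates all Boolean relations.
\item[(iv)] {\rm(\cite{valeriote,szendrei}; see also \cite{lt})} If
$\Gamma$ does not simulate the Horn clauses, then the variety
generated by its algebra of idempotent polymorphisms omits types
$\mathbf 1$ and $\mathbf 5$ of tame congruence theory.
\item[(v)] {\rm\cite{hm}} Let $R$ be a finite idempotent algebra in a
locally finite variety that omits types $\mathbf 1$ and $\mathbf 5$.
Let $\mu$ be a maximal proper congruence of $R$. If there are
congruences $\eta,\eta'\not\subseteq\mu$ with
$\eta\cap\eta'\subseteq\mu$, then $R/\mu$ is affine.
\item[(vi)] {\rm\cite{gkmp}} For Boolean CNF formulas with at most
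three literals per clause, $\stc_1$ and $\conn_1$ are PSPACE-complete.
\end{itemize}
\end{proposition}

Part (v) combines two facts. By \cite[Lemma 5.19]{hm}, such a failure
of join semidistributivity forces $R/\mu$ to have type $\mathbf 1$,
$\mathbf 2$ or $\mathbf 5$. So it has type $\mathbf 2$ and is abelian,
and finite abelian algebras in varieties omitting type $\mathbf 1$ are
affine (see also \cite{bks}). Parts (iv) and (v) are needed only for
Theorem~\ref{thm:conn}(i).

\section{Results}

Our first result applies to a more general kind of step. Given any
family $\mathcal B$ of sets of variables, called \emph{blocks}, let
$G_{\mathcal B}(\Phi)$ join two solutions if they agree outside some
block. Taking all sets of size at most $d$ gives $G_d(\Phi)$.

\begin{theorem}\label{thm:diameter}
Let $\Gamma$ be a Taylor template on a domain of size $q$. For every
instance $\Phi$ with $n$ variables and every family of blocks
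$\mathcal B$, each component of $G_{\mathcal B}(\Phi)$ has diameter at
most $q^2n^2(n\log_2q+1)$.
\end{theorem}

The exponent does not depend on the template or on the blocks. We do
not know whether it is optimal; for $q=2$ and single flips the
diameter is linear \cite{gkmp}.

A template without constants may be easy for a simpler reason: some of
its values may never be needed. These are removed by the standard
process of dismantling (see \cite{bbdl}).

\begin{definition}
A value $b$ \emph{dominates} a value $a\neq b$ if, in every tuple of
every relation of $\Gamma$, replacing any one occurrence of $a$ by $b$
gives a tuple of the same relation. $\Gamma$ is \emph{stiff} if no
value is dominated. We write $\Gamma^*$ for a stiff template obtained
from $\Gamma$ by repeatedly deleting a dominated value and restricting
the relations to the remaining values.
\end{definition}

Any order of deletions may be used below. If $\Gamma$ contains the
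constants, then $\Gamma^*=\Gamma$.

\begin{theorem}\label{thm:st}
Let $\Gamma$ be any template.
\begin{itemize}
\item[(i)] Suppose that $\Gamma^*$ is Taylor. Then all $d$-clusters
have diameter $O(n^3)$, uniformly in $d$. For every constant $d\geq1$,
$\stc_d(\Gamma)$ is in P, and a connecting path can be found in
polynomial time when one exists. For arbitrary $d(n)$ the problem is
in NP and can be solved in time $(n^{d}|\Phi|)^{O(1)}$.
\item[(ii)] Suppose that $\Gamma^*$ is not Taylor. Then there are
constants $d_0$ and $K$, depending on $\Gamma$, with the following
properties. $\stc_d(\Gamma)$ is PSPACE-complete whenever
$d_0\leq d(n)\leq n^{1-\epsilon}$ for some $\epsilon>0$ and all large
$n$. For all integers $d\geq d_0$ and $n\geq Kd$, some instance with
$n$ variables has a $d$-cluster of diameter at least $2^{n/(Kd)}$.
\end{itemize}
\end{theorem}

Some lower bound on $d$ is needed in (ii), unless P equals PSPACE.
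Both 3-colouring and 1-in-3 SAT fall under (ii), yet reachability is
in P for them when $d=1$ \cite{chj,gkmp}. The theorem shows that every
exception of this kind disappears once a step may change a large
enough constant number of variables. This confirms the objection in
\cite{istrate} in a precise form.

Our last result concerns the recognition of a single cluster. Its
three cases are exclusive and exhaustive by
Proposition~\ref{prop:known}(iii).

\begin{theorem}\label{thm:conn}
Let $\Gamma$ be a template that contains the constants. There is a
constant $d_0$, depending on $\Gamma$, such that the following hold
for constant $d$.
\begin{itemize}
\item[(i)] If $\Gamma$ does not simulate the Horn clauses, then
$\conn_d(\Gamma)$ is in P for all $d\geq1$.
\item[(ii)] If $\Gamma$ is Taylor and simulates the Horn clauses, then
$\conn_d(\Gamma)$ is in coNP for all $d\geq1$, and is coNP-complete
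for all $d\geq d_0$.
\item[(iii)] If $\Gamma$ is not Taylor, then $\conn_d(\Gamma)$ is
PSPACE-complete for all $d\geq d_0$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{thm:diameter}}

We start from an arbitrary path, possibly of exponential length, and
consider the subalgebras generated by its prefixes. Inside each of
them we single out certain pieces, the minimal central subalgebras,
and show that these have diameter $O(n)$. Extending the prefix by one
point moves the pieces by at most one step. Extending it by any number
of points, without changing the projections onto pairs of coordinates,
produces only pieces that meet the old ones. Since those projections
change $O(n^2)$ times, the theorem follows.

Fix an arity $p$ in which $\Gamma$ has an idempotent cyclic
polymorphism. Among all such $p$-ary polymorphisms choose one, $c$,
whose set of term operations is minimal under inclusion. This device
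comes from \cite{bbbkz}. It ensures that
\begin{equation}\label{eq:minimal}
\mbox{$c$ is a term operation of $(A;c')$ for every cyclic $p$-ary
term operation $c'$ of $(A;c)$.}
\end{equation}
In this section an \emph{algebra} is a quotient of a subalgebra of a
finite power of $(A;c)$. All identities of $(A;c)$ hold in every such
algebra.

\begin{definition}[Zhuk \cite{zhuk-strong}]
A subalgebra $C$ of $X$ is \emph{central}, written $C\cen X$, if the
following two conditions hold.
\begin{itemize}
\item[(1)] Some term $t$ takes a value in $C$ whenever at most one of
its arguments lies in $X\setminus C$. We call $t$ an \emph{absorbing
term} for $C$.
\item[(2)] For every $a\in X\setminus C$, the pair $(a,a)$ is not in
$\Sigma_C(a)=\Sg\big((\{a\}\times C)\cup(C\times\{a\})\big)\leq X^2$.
\end{itemize}
$X$ is \emph{irreducible} if its only central subalgebra is $X$.
\end{definition}

The next two lemmas are known. The first is due to Zhuk
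\cite{zhuk,zhuk-strong}. The second is the Absorption Theorem of Barto
and Kozik \cite{bk}, in the refined form of \cite{zhuk-strong,bbbkz}.
We include proofs, along the lines of these papers and of
\cite{brady}, in order to have exactly the statements we need.

\begin{lemma}\label{lem:central}
\begin{itemize}
\item[(a)] If $C\cen B\cen X$, then $C\cen X$.
\item[(b)] A nonempty preimage of a central subalgebra under a
homomorphism is central. In particular, if $C\cen X$ meets $Y\leq X$,
then $C\cap Y\cen Y$.
\item[(c)] If $C\cen X$ and $F\leq X$ is disjoint from $C$, then
$\Sigma_C(a)\cap F^2=\emptyset$ for some $a\in F$.
\item[(d)] The image of a central subalgebra under a surjective
homomorphism is central.
\item[(e)] If central subalgebras of $X$ intersect pairwise, then
their common intersection is nonempty and central.
\end{itemize}
\end{lemma}

\begin{proof}
For terms $t$ and $s$, let $t*s$ be the term obtained by substituting
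copies of $s$, on disjoint sets of variables, for the arguments of
$t$.

(a) If $t$ is absorbing for $C$ in $B$ and $s$ for $B$ in $X$, then
$t*s$ is absorbing for $C$ in $X$. Condition (2) holds for $a\in B$
because $C\cen B$. It holds for $a\notin B$ because
$\Sigma_C(a)\subseteq\Sigma_B(a)$.

(b) The same absorbing term works, and a homomorphism $f$ maps
$\Sigma_{f^{-1}(C)}(a)$ into $\Sigma_C(f(a))$.

(c) Choose $a\in F$ so that $X_a=\Sg(C\cup\{a\})$ is minimal. Then
every subalgebra that contains $C$ and a point of $F\cap X_a$ also
contains $a$. Let $\Sigma=\Sigma_C(a)\subseteq X_a^2$, and suppose
that $\Sigma$ meets $F^2$. The subalgebra
$\{y:(x,y)\in\Sigma\mbox{ for some }x\in F\}$ contains $C$ and a point
of $F\cap X_a$, so it contains $a$. Hence the subalgebra
$\{x:(x,a)\in\Sigma\}$ contains a point of $F\cap X_a$. It also
contains $C$, so it contains $a$. This contradicts (2).

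(d) Let $f:X\to Y$ be onto and $C\cen X$. Condition (1) passes to
$f(C)$. For $y\notin f(C)$, apply (c) to $F=f^{-1}(y)$. Since
$\Sigma_{f(C)}(y)$ is the image of $\Sigma_C(a)$, it does not contain
$(y,y)$.

(e) A nonempty intersection is central by (a) and (b). Suppose that
$C_1,\ldots,C_m$ is a minimal subfamily with empty intersection, so
$m\geq3$. Call $Q\leq X^\ell$ \emph{essential} if there are
$D_1,\ldots,D_\ell\in\{C_1,\ldots,C_m\}$ such that $Q$ misses
$D_1\times\cdots\times D_\ell$ but contains, for each $j$, a tuple
$w^j$ with $w^j_i\in D_i$ for all $i\neq j$. The diagonal of $X^m$ is
essential.

Let $Q$ be essential of arity $\ell\geq3$. The set $F$ of last
coordinates of tuples in
$Q\cap(D_1\times\cdots\times D_{\ell-1}\times X)$ is a subalgebra
disjoint from $D_\ell$. Take $a\in F$ from (c), and define
\[
Q'=\{(x,y)\in X^{\ell-1}\times X^{\ell-1}:
(x,u),(y,v)\in Q\mbox{ for some }(u,v)\in\Sigma_{D_\ell}(a)\}.
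\]
By the choice of $a$, $Q'$ misses
$(D_1\times\cdots\times D_{\ell-1})^2$. Pair each $w^j$, $j<\ell$, in
both orders with a tuple that witnesses $a\in F$. This shows that $Q'$
is essential, of arity $2\ell-2>\ell$. So there are essential
relations of arbitrarily large arity.

Now, if $t$ or $s$ is absorbing for a subalgebra, then so is $t*s$.
Hence a single term, of some arity $r$, is absorbing for all the
$C_i$. When $\ell\geq r$, applying it to $w^1,\ldots,w^r$ gives a
tuple of $Q$ in $D_1\times\cdots\times D_\ell$, a contradiction. \qed
\end{proof}

By (a), minimal central subalgebras are irreducible. By (b), quotients
of irreducible algebras are irreducible.

\begin{lemma}\label{lem:absorption}
If $X$ and $Y$ are irreducible and $Q\leq X\times Y$ is linked, then
$Q=X\times Y$.
\end{lemma}

\begin{proof}
Call $N\leq Z$ \emph{binary absorbing} if $s(N,Z)\cup s(Z,N)\subseteq N$
for some binary term $s$. We first show that such an $N$ is central.
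The term $u=s(\cdots s(s(x_1,x_2),x_3)\cdots,x_p)$ takes a value in
$N$ whenever some argument is in $N$. So does the cyclic term $c'$
obtained by applying $c$ to the $p$ cyclic shifts of $u$. Therefore
$(N\times Z)\cup(Z\times N)$ is closed under $c'$, and by
(\ref{eq:minimal}) under $c$. This gives condition (2). It follows
that $X$ and $Y$ have no proper binary absorbing subalgebra.

Suppose that $Q\neq X\times Y$. We construct a proper subdirect
$Q'\leq X'\times Y'$, with $X',Y'\in\{X,Y\}$, in which some element of
$X'$ is related to all of $Y'$. The relation $P=Q\circ Q^{-1}$ on $X$
is reflexive and symmetric, and some relational power of it is full.
If $P$ is not full, replace $Y$ by $X$, and replace $Q$ by the last
proper relation in the sequence $P,P\circ P,\ldots$ obtained by
repeated squaring. So we may assume that any two elements of $X$ have
a common $Q$-neighbour. If all of $X$ has a common neighbour, take
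$Q'=Q^{-1}$. Otherwise let $\{a_1,\ldots,a_m\}$, $m\geq3$, be a
smallest set without one, and take
\[
Q'=\{(x,y)\in X^2:a_1,\ldots,a_{m-2},x,y
\mbox{ have a common $Q$-neighbour}\}.
\]
This subalgebra is reflexive, misses $(a_{m-1},a_m)$, and relates
$a_1$ to everything.

Let $N(x)\leq Y'$ be the set of $Q'$-neighbours of $x$, and let
$C=\{x:N(x)=Y'\}$. For every term $t$ we have
$t(N(x_1),\ldots,N(x_r))\subseteq N(t(x_1,\ldots,x_r))$. Hence $C$ is
a proper subalgebra of $X'$. We show that it is central, which is a
contradiction.

Let $x\notin C$, and apply $c$ to $x$ and $p-1$ elements of $C$. The
neighbourhood of the result contains $c(N(x),Y',\ldots,Y')$, and this
set contains $N(x)$. The last inclusion is strict, since otherwise the
term $c(y,z,\ldots,z)$ would make $N(x)$ binary absorbing in $Y'$. So
$c*\cdots*c$, with $|Y'|$ factors, is absorbing for $C$.

Finally, suppose that $(a,a)\in\Sigma_C(a)$ with $a\notin C$. Then
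$t(a,\ldots,a,\bar u)=a=t(\bar v,a,\ldots,a)$ for some term
$t(\bar y,\bar z)$ and nonempty tuples $\bar u,\bar v$ from $C$.
Identifying the variables within $\bar y$ and within $\bar z$ shows
that $N(a)$ is binary absorbing in $Y'$, which is impossible. \qed
\end{proof}

We can now prove the two facts on which the theorem rests. The first
gives short paths inside irreducible algebras.

\begin{lemma}\label{lem:short}
Let $M$ be irreducible, and let $\Theta$ be a family of congruences of
$M$ whose join is $M\times M$. Then
$\theta_1\circ\cdots\circ\theta_m=M\times M$ for some
$\theta_1,\ldots,\theta_m\in\Theta$ with $m\leq\log_2|M|$.
\end{lemma}

\begin{proof}
Assume $|M|>1$, and let $\theta_1,\ldots,\theta_m$ be a minimal
subfamily with join $M\times M$. Their composition is a reflexive
subalgebra of $M\times M$ that contains every $\theta_i$. It is
therefore linked, and full by Lemma~\ref{lem:absorption}.

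It remains to bound $m$. By minimality, for each $i$ there is a
maximal proper congruence $\mu_i$ that contains all $\theta_j$ with
$j\neq i$. It cannot contain $\theta_i$. We show by induction on
$\ell$ that the natural map $M\to\prod_{i\leq\ell}M/\mu_i$ is onto.
This is clear for $\ell=1$. For $\ell>1$, put
$X=\prod_{i<\ell}M/\mu_i$ and $Y=M/\mu_\ell$. Both are quotients of
$M$, so both are irreducible, and the image $Q$ of $M$ in $X\times Y$
is subdirect. A pair in $\theta_\ell\setminus\mu_\ell$ gives two
distinct elements of $Y$ with a common $Q$-neighbour. The transitive
closure of $Q^{-1}\circ Q$ is thus a nontrivial congruence of the
simple algebra $Y$. So $Q$ is linked, and $Q=X\times Y$ by
Lemma~\ref{lem:absorption}. Taking $\ell=m$ gives $|M|\geq2^m$. \qed
\end{proof}

The second fact will let us skip arbitrarily long stretches of a path.
Its inductive step is related to Kozik's results on constant tuples in
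absorbing relations \cite{kozik}.

\begin{lemma}\label{lem:pairs}
Let $S\leq R\leq A^n$, with $n\geq2$. Suppose that
$\pi_{\{i,j\}}(S)=\pi_{\{i,j\}}(R)$ for all $i<j$. Then every minimal
central subalgebra of $R$ contains a minimal central subalgebra of
$S$.
\end{lemma}

\begin{proof}
Let $M$ be minimal central in $R$, and put $M_i=\pi_i(M)$. Each $M_i$
is irreducible, and is central in $\pi_i(R)=\pi_i(S)$. The sets
$\{s\in S:s_i\in M_i\}$ are therefore central in $S$. They intersect
pairwise, because any two coordinates of a tuple of $M$ also occur
together in a tuple of $S$. By Lemma~\ref{lem:central}(e), their
intersection contains a minimal central subalgebra $T$ of $S$. The
projection $\pi_i(T)$ is central in $\pi_i(S)$ and contained in $M_i$.
So it is central in $M_i$, and hence
\begin{equation}\label{eq:onto}
\pi_i(T)=M_i\qquad\mbox{for all }i.
\end{equation}

We prove by induction on $j$ that
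$\pi_{[j]}(T)\subseteq\pi_{[j]}(M)$. The case $j=1$ follows from
(\ref{eq:onto}), and the case $j=n$ is the lemma. For $j>1$, let
$X=\pi_{[j-1]}(T)$, and consider the directed graph
\[
H=\{(x,x')\in X^2:(x,y)\in\pi_{[j]}(M)\mbox{ and }
(x',y)\in\pi_{[j]}(T)\mbox{ for some }y\}.
\]
Every $x\in X$ has an outgoing edge: the induction hypothesis provides
$y\in M_j$, and (\ref{eq:onto}) provides $x'$. So $H$ is a subalgebra
of $X^2$, and it has a closed walk of some length $\ell\geq1$, based
at some vertex $z$.

Let $t$ be an absorbing term for $M$ in $R$, of arity $r$. Applying
$t$ to $r-1$ edges of $H$ and one pair $(x,x)$ with $x\in X$, in any
order, gives an edge of $H$. Indeed, for the pair $(x,x)$ we may use
any $y$ with $(x,y)\in\pi_{[j]}(T)\subseteq\pi_{[j]}(R)$.

Now take $r$ walks, each going $r$ times around the closed walk, and
insert a pause into the $i$-th of them as its $i$-th step. At every
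step at most one walk pauses. Applying $t$ step by step therefore
gives a closed walk in $H$, based at $z$, of length $r\ell+1$. Since
$\ell$ and $r\ell+1$ are coprime, $H$ has closed walks of all large
lengths. Choose one, $z_1,\ldots,z_k,z_1$, whose length $k$ is a prime
greater than $q$. By Proposition~\ref{prop:known}(i) there is a cyclic
term of arity $k$. Applied to the edges $(z_1,z_2),\ldots,(z_k,z_1)$,
it gives a loop of $H$.

A loop means that $\pi_{[j]}(M)$ meets $\pi_{[j]}(T)$. Since
$\pi_{[j]}(M)\cen\pi_{[j]}(R)$, the intersection is central in
$\pi_{[j]}(T)$. The latter is a quotient of $T$ and so is irreducible.
Hence $\pi_{[j]}(T)\subseteq\pi_{[j]}(M)$. \qed
\end{proof}

We now complete the proof of Theorem~\ref{thm:diameter}. The case
$n=1$ is trivial, so let $n\geq2$ and $L=n\log_2q$. The set
$\Sol(\Phi)$, if nonempty, is a subalgebra of $A^n$. For each block,
agreement outside that block is a congruence, which we call a
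\emph{block congruence}. Let $a=x^0,x^1,\ldots,x^D=b$ be any path in
$G_{\mathcal B}(\Phi)$, and put $R_k=\Sg\{x^0,\ldots,x^k\}$.

Each $R_k$ induces a connected subgraph. Indeed, connectivity within
$R_k$ is the join of the block congruences restricted to $R_k$. So the
component of $x^0$ is a subalgebra, and it contains all the
generators.

Each central subalgebra $M$ of $R_k$ also induces a connected
subgraph. To join $u,v\in M$, take an absorbing term $t$ for $M$, and
move its arguments from $u$ to $v$, one after another, along a path in
$R_k$. The values $t(v,\ldots,v,y,u,\ldots,u)$ stay in $M$, and
consecutive values are related by a block congruence. By
Lemma~\ref{lem:short}, every \emph{minimal} central subalgebra of
$R_k$ therefore has diameter at most $L$.

Let $\delta(k)$ be the largest distance from $a$ to a point of a
minimal central subalgebra of $R_k$. Then $\delta(0)=0$. By
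Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:skip}
\delta(k')\leq\delta(k)+L\quad
\mbox{if $k<k'$ and $R_k,R_{k'}$ have the same binary projections.}
\end{equation}
We claim that for every $k<D$ we also have
\begin{equation}\label{eq:step}
\delta(k+1)\leq\delta(k)+1.
\end{equation}
Let $\theta$ be a block congruence that contains $(x^k,x^{k+1})$, and
put $E=\theta\cap(R_k\times R_{k+1})$. This subalgebra is subdirect,
because its projections contain the generators of both factors. By
Lemma~\ref{lem:central}(b,d), the $E$-neighbourhood of a central
subalgebra of either factor is central in the other factor. Let $M'$
be minimal central in $R_{k+1}$. Its neighbourhood contains a minimal
central subalgebra $M$ of $R_k$. The neighbourhood of $M$ is central
and meets $M'$, so by minimality it contains $M'$. This proves
(\ref{eq:step}).

The quantity $\sum_{i<j}|\pi_{\{i,j\}}(R_k)|$ is nondecreasing in $k$
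and takes at most $q^2n^2/2$ values. Apply (\ref{eq:skip}) on each
maximal interval where it is constant, and (\ref{eq:step}) between
consecutive intervals. This gives $\delta(D)\leq q^2n^2(L+1)/2$. The
reversed path generates the same algebra $R_D$, so the same bound
holds for distances from $b$. Passing through any point of a minimal
central subalgebra of $R_D$, we obtain a path from $a$ to $b$ of
length at most $q^2n^2(L+1)$. \qed

\section{Proof of Theorem~\ref{thm:st}}

We first reduce to stiff templates. Suppose that $b$ dominates $a$. In
any solution, the variables with value $a$ can be changed to $b$ one
at a time. The resulting map does not increase Hamming distances, and
it fixes the solutions that avoid $a$. Iterating, every solution over
$\Gamma$ is joined by at most $qn$ single changes to a solution over
$\Gamma^*$. Moreover, two solutions over $\Gamma^*$ have the same
distance in $G_d$ whether the instance is read over $\Gamma$ or over
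$\Gamma^*$. So we may assume that $\Gamma=\Gamma^*$.

\medskip\noindent{\bf Theorem~\ref{thm:st}(i):}
Let $\Delta=O(n^3)$ be an integer bound on the diameter, given by
Theorem~\ref{thm:diameter}. A path of length at most $\Delta$ is a
certificate for membership in NP.

For the algorithm, list all sets of $\min(d,n)$ variables, and repeat
the list $\Delta$ times to get a sequence $B_1,\ldots,B_N$. Take
copies $\Phi_0,\ldots,\Phi_N$ of $\Phi$. For each $j\geq1$, identify
the corresponding variables of $\Phi_{j-1}$ and $\Phi_j$ outside
$B_j$. Use constants to fix $\Phi_0$ and $\Phi_N$ to the two given
solutions.

A solution of this instance of $\Gamma^c$ is a walk in $G_d(\Phi)$,
possibly with pauses, between the given solutions. Conversely, any
path of length at most $\Delta$ yields a solution: make its $i$-th
step during the $i$-th repetition of the list, and pause otherwise.
Since $N\leq\Delta n^d$, Proposition~\ref{prop:known}(ii) gives the
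claimed running time. \qed

\medskip\noindent{\bf Theorem~\ref{thm:st}(ii):}
Membership in PSPACE follows from Savitch's theorem. For hardness we
must allow steps large enough to update gadgets, while preventing
still larger steps from creating shortcuts. The following lemma does
both. It will be used again for Theorem~\ref{thm:conn}.

\begin{lemma}\label{lem:reduction}
Suppose that $\Gamma$ simulates all clauses (respectively, all Horn
clauses). There are constants $d_0,K_0$ with the following property.
Let $\varphi$ be a CNF formula (respectively, a Horn formula) with $k$
variables and $m$ clauses, each of one to three literals, and let
$D\geq d_0$. In time polynomial in $k$, $m$ and $D$, one can construct
an instance $\Phi$ of $\Gamma^c$ with between $D$ and $K_0(m+kD)$
variables, and compute a map $\sigma\mapsto\tilde\sigma$ from
$\Sol(\varphi)$ to $\Sol(\Phi)$, such that for $d_0\leq d\leq D$:
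\begin{itemize}
\item[(a)] every $d$-cluster of $\Phi$ contains some $\tilde\sigma$;
\item[(b)] if $\sigma,\tau$ are connected in $G_1(\varphi)$, then
$\tilde\sigma,\tilde\tau$ are connected in $G_d(\Phi)$;
\item[(c)] if $\tilde\sigma,\tilde\tau$ are at distance $\ell$ in
$G_d(\Phi)$, then $\sigma,\tau$ are at distance at most $k\ell$ in
$G_1(\varphi)$.
\end{itemize}
\end{lemma}

\begin{proof}
Delete tautologies from $\varphi$, and write the literal of each unit
clause twice. We first construct an intermediate Boolean formula
$\psi$. Replace each variable $x$ by a chain of variables
$y_1\geq y_2\geq\cdots$, enforced by the clauses
$y_j\vee\neg y_{j+1}$. The chain consists, in this order, of one
variable for each negative occurrence of $x$, then $D+1$ \emph{middle}
variables, then one variable for each positive occurrence. In the
clauses of $\varphi$, replace each occurrence by its own variable,
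keeping the sign.

Every clause of $\psi$ has two or three distinct variables, and every
variable lies in one to three clauses. If $\varphi$ is Horn, then so
is $\psi$. For $\sigma\in\Sol(\varphi)$, let $\hat\sigma\in\Sol(\psi)$
give the value $\sigma(x)$ to the whole chain of $x$. We check the
analogues of (a)--(c) for $\psi$.

Every solution of $\psi$ is joined to some $\hat\sigma$ by single
flips. If a chain has a middle variable equal to $1$, raise its zeros
from left to right; none of them stands for a negative occurrence.
Otherwise lower its ones from right to left; none of them stands for a
positive occurrence.

If solutions $\sigma,\tau$ differ only in $x$, then every clause of
$\varphi$ has a true literal on a variable other than $x$. So the
chain of $x$ can be changed one variable at a time, and
$\hat\sigma,\hat\tau$ are connected in $G_1(\psi)$.

For $\omega\in\Sol(\psi)$, let $U(\omega)\subseteq\{0,1\}^k$ be the
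subcube that fixes $x=e$ whenever all middle variables of $x$ equal
$e$, and leaves the other variables free. A true literal in a
rewritten clause fixes its variable in this way, so
$U(\omega)\subseteq\Sol(\varphi)$. If $\omega$ and $\omega'$ differ in
at most $D$ variables, they cannot fix a variable to opposite values,
so $U(\omega)$ meets $U(\omega')$. Also $U(\hat\sigma)=\{\sigma\}$.
Hence a path of length $\ell$ from $\hat\sigma$ to $\hat\tau$ in
$G_D(\psi)$ gives a path of length at most $k\ell$ from $\sigma$ to
$\tau$ in $G_1(\varphi)$.

We now pass to $\Gamma^c$. Let $h:B\to\{0,1\}$ be as in
Definition~\ref{def:taylor}. For each of the finitely many sign
patterns of clauses $\rho$ that can occur in $\psi$, fix a
pp-definition of $h^{-1}(\rho)$. These relations do not force any two
coordinates to be equal, so equalities can be removed by merging
variables. Let $g$ bound the number of quantified variables in the
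definitions, and put $d_0=3g+1$. Obtain $\Phi$ by replacing each
clause of $\psi$ by its definition, with fresh auxiliary variables.

Applying $h$ to the variables of $\psi$ maps $\Sol(\Phi)$ onto
$\Sol(\psi)$ and does not increase Hamming distances. Let
$\tilde\sigma$ be a preimage of $\hat\sigma$. Then (c) follows. For
(a) and (b), it is enough to connect in $G_{d_0}(\Phi)$ any two
solutions whose images are equal or differ in one variable. Change the
variables of $\psi$ to their target values one at a time, each time
updating the auxiliary variables of the at most three clauses
involved. This is possible because the image under $h$ is always one
of the two given solutions of $\psi$. Finally, set the auxiliary
variables to their target values, one clause at a time. \qed
\end{proof}

By Proposition~\ref{prop:known}(iii), the lemma applies to all
formulas $\varphi$ with at most three literals per clause. We next
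remove the constants from $\Phi$. Add variables $z_{a,i}$ for $a\in A$
and $0\leq i\leq D$. For every $\rho\in\Gamma$, every
$(a_1,\ldots,a_r)\in\rho$ and all indices $i_1,\ldots,i_r$, add the
constraint $\rho(z_{a_1,i_1},\ldots,z_{a_r,i_r})$.

The assignment $z_{a,i}=a$ satisfies these constraints, and no other
assignment within Hamming distance $D$ does. Indeed, suppose that such
an assignment gives $z_{a,i}$ a value $b\neq a$. Every value still has
an unchanged copy. For any tuple containing $a$, use $z_{a,i}$ in one
position and unchanged copies in the others. This shows that $b$
dominates $a$, contrary to stiffness.

Now delete each constraint $x\in\{a\}$ of $\Phi$ and identify $x$ with
$z_{a,0}$. Extend every $\tilde\sigma$ by $z_{a,i}=a$. The new
variables cannot change along a path with steps of size at most $D$.
So (b) and (c) hold for the resulting instance of $\Gamma$. It has
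between $D$ and $K_1(m+kD)$ variables, for a constant $K_1$.

For PSPACE-hardness, take $D=\lceil(K_1(m+k))^{1/\epsilon}\rceil$,
assuming as we may that $\epsilon<1$ is rational. The number $n$ of
variables then satisfies $D\leq n\leq D^{1+\epsilon}$. Hence
$d_0\leq d(n)\leq D$ for all large inputs, and
Proposition~\ref{prop:known}(vi) applies.

For the diameter we need a formula of linear size with an
exponentially long cluster. We use an encoding of the Chinese rings
puzzle. Take variables $u_i,v_i,e_i$ for $1\leq i\leq s$, and the
following clauses whenever all their indices are positive:
\[
v_i\to u_i,\qquad e_i\to\neg u_i,\qquad e_i\to e_{i-1},
\]
\[
(u_i\wedge\neg v_i)\to v_{i-1},\qquad
(u_i\wedge\neg v_i)\to e_{i-2}.
\]
A single flip of $v_i$, for $i\geq2$, is possible only when
$v_{i-1}=1$ and $v_1=\cdots=v_{i-2}=0$. Together with flips of $v_1$,
these moves form the reflected Gray code, which is a path through all
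$2^s$ values of $v$. Conversely, each such move can be carried out
from a state with $u=v$ and $e=0$: raise $e_1,\ldots,e_{i-2}$, change
$(u_i,v_i)$ by way of $(1,0)$, and lower the $e_j$ again in reverse
order.

So two solutions lie at a finite distance of at least $2^s-1$. With
$D=d$, we obtain an instance of $\Gamma$ with $O(sd)$ variables and a
$d$-cluster of diameter at least $(2^s-1)/(3s)$. Given $n$, choose $s$
as large as possible and pad with unconstrained variables. This gives
the stated bound for a suitable $K$. \qed

\medskip
If the relations $h^{-1}(\rho)$ themselves belong to the template, the
proof gives $d_0=1$. Adding them and the constants to a template does
not change its idempotent polymorphisms. So, even for single changes,
no weaker condition on idempotent polymorphisms could replace the
hypothesis of Theorem~\ref{thm:diameter}.

\section{Proof of Theorem~\ref{thm:conn}}

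\noindent{\bf Theorem~\ref{thm:conn}(i):}
Here $\Gamma$ is Taylor, by Proposition~\ref{prop:known}(iii). Let $c$
be an idempotent cyclic polymorphism, of arity $p$. Let
$R=\Sol(\Phi)$, which we may assume to be nonempty.

We build a small test set $W\subseteq R$, in the manner of the compact
representations of Bulatov and Dalmau \cite{bd}. For each $i\leq n$
and each $\alpha,\beta\in A$, possibly equal, we look for solutions
$x,y$ that agree on the first $i-1$ coordinates and have $x_i=\alpha$
and $y_i=\beta$. If there are any, we put one such pair into $W$. This
takes polynomial time by Proposition~\ref{prop:known}(ii). By
Theorem~\ref{thm:st}(i), we can test whether $W$ lies in one
$d$-cluster. It remains to show that if it does, then so does $R$.

Suppose not. Regard $R$ as an algebra under \emph{all} idempotent
polymorphisms of $\Gamma$. The partition into $d$-clusters is a join
of block congruences, so it is a proper congruence. Extending it to a
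maximal one gives a homomorphism $f$ from $R$ onto a simple algebra
$Y$, with $|Y|\geq2$, that is constant on $W$.

Let $i\geq1$ be least such that $f(x)$ depends only on
$x_1,\ldots,x_i$. View $f$ as a homomorphism on $R'=\pi_{[i]}(R)$,
with kernel $\mu$. Let $\eta$ and $\eta'$ be the kernels of the
projections of $R'$ onto the first $i-1$ coordinates and onto the last
coordinate. Their intersection is the equality relation. By the choice
of $i$ we have $\eta\not\subseteq\mu$. Also $\eta'\not\subseteq\mu$.
Otherwise $f$ would depend on $x_i$ alone, and would be constant
because $\pi_i(W)=\pi_i(R)$. By Proposition~\ref{prop:known}(iv,v),
$Y$ is affine.

On $Y$, cyclicity forces $c(y_1,\ldots,y_p)=r(y_1+\cdots+y_p)$ for a
single endomorphism $r$. By idempotence $r$ is onto, and hence
bijective. Since $\eta\not\subseteq\mu$, there are
$(z,\alpha),(z,\beta)\in R'$ with $f(z,\alpha)\neq f(z,\beta)$. The
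set $W$ supplies $(z',\alpha),(z',\beta)\in R'$ with
$f(z',\alpha)=f(z',\beta)$. Cyclicity in the last coordinate gives
\[
c\big((z,\alpha),(z',\beta),(z',\beta),\ldots,(z',\beta)\big)=
c\big((z,\beta),(z',\alpha),(z',\beta),\ldots,(z',\beta)\big).
\]
Applying $f$ and cancelling, we get
$f(z,\alpha)+f(z',\beta)=f(z,\beta)+f(z',\alpha)$. Thus
$f(z,\alpha)=f(z,\beta)$, a contradiction. \qed

\medskip\noindent{\bf Theorem~\ref{thm:conn}(ii):}
Two solutions in different clusters certify a negative instance, and
Theorem~\ref{thm:st}(i) checks the certificate. So the problem is in
coNP.

By Lemma~\ref{lem:reduction} with $D=d$, the $d$-clusters of $\Phi$
correspond bijectively to the components of $G_1(\varphi)$. It is
therefore enough that $\conn_1$ is coNP-hard for Horn formulas with at
most three literals per clause. Hardness for Horn formulas is due to
Makino, Tamaki and Yamamoto \cite{mty}; we give a short reduction in
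the form we need.

Let $\chi$ be a CNF formula with clauses $C_0,\ldots,C_{m-1}$, where
$m\geq2$ and indices are taken modulo $m$. Introduce variables
$a_\ell,b_\ell$ for every literal $\ell$, and $w_j$ for every $j$. Let
$\varphi$ consist of the Horn clauses
\[
\neg a_\ell\vee\neg a_{\neg\ell},\qquad
b_\ell\to a_\ell,\qquad
(w_0\wedge a_\ell)\to b_\ell
\]
for all $\ell$, together with $(w_j\wedge a_\ell)\to w_{j+1}$ for all
$j$ and all $\ell\in C_j$. The all-zero assignment satisfies
$\varphi$.

Suppose that $\chi$ has a satisfying assignment. Set to $1$ exactly
the variables $w_j$ and the variables $a_\ell,b_\ell$ with $\ell$
true. This satisfies $\varphi$. Each variable equal to $1$ is implied
by other such variables, so none of them can be the first to be
lowered along a path. Hence $G_1(\varphi)$ is disconnected.

Suppose that $\chi$ is unsatisfiable. Then in every solution of
$\varphi$ some clause $C_j$ has $a_\ell=0$ for all $\ell\in C_j$. We
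can lower $w_{j+1},w_{j+2},\ldots,w_{j+m}$ in this order, then all
$b_\ell$, and then all $a_\ell$. Hence $G_1(\varphi)$ is connected.
\qed

\medskip\noindent{\bf Theorem~\ref{thm:conn}(iii):}
Testing all pairs of solutions shows that the problem is in PSPACE. By
Proposition~\ref{prop:known}(iii), Lemma~\ref{lem:reduction} with
$D=d$ applies to every formula with at most three literals per clause,
and it preserves the number of clusters. Hardness follows from
Proposition~\ref{prop:known}(vi). \qed

\end{document}
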